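\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}

\title{A trust-region method for locally Lipschitz functions that goes beyond
Clarke stationarity at polynomial cost, with application to variational
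inequality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a randomized trust-region method for arbitrary locally Lipschitz
functions on $\R^n$. It needs neither a model function nor bounded Hessian
approximations, and almost surely its accumulation points are local
minimizers. The main result is quantitative. We introduce a hierarchy of
stationarity measures, indexed by integers $m$ and $M$, which test for descent
within any $M$ subspaces of dimension $m$. The subspaces are unknown to the
method. The lowest level is already stronger than Goldstein stationarity, and
the level $m=n$ implies approximate Mordukhovich stationarity at a nearby
point. For fixed $m$, radius $\delta$ and tolerance $\eps$, the method needs
$\widetilde O(n^2M\delta^{-1}\eps^{-m-2})$ function values. An example shows
that the exponent of $1/\eps$ has to grow linearly with $m$. For problems
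governed by variational inequalities of the second kind, polynomially many
state solves lead to a point close to an approximate solution of the strong
stationarity system, whatever the size of the biactive set.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Reduced objectives of problems with variational inequality (VI) constraints
are locally Lipschitz, but usually not regular in the sense of Clarke. For
such functions C(larke)-stationarity is a weak property. It may hold on a
concave ridge from which the objective falls off linearly. One would therefore
like to compute M(ordukhovich)- or B(ouligand)-stationary points, and to do so
at a cost that is not exponential in the number of variables.

Christof, De los Reyes and Meyer \cite{CDM} proposed a trust-region method for
locally Lipschitz functions which turns to a model with neighborhood
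information when classical steps fail. Their main theorem says that all
accumulation points are C-stationary, provided that the model has two
asymptotic properties and the Hessian approximations are bounded. It gives no
bound on the work, and their model for VIs of the second kind runs through all
subsets of the possibly biactive indices. They name stronger stationarity as a
remaining challenge.

Later work has improved either the limit points or the cost. As to limit
points, sampling densely around the iterates yields local minimizers
\cite{ABB} or directionally stationary points \cite{GH}, an idea that goes
back to random search \cite{SW}. These papers give no polynomial bound for the
stronger property. The rates in \cite{GH} are those of an underlying base
method, and the bound given there for sampling alone is exponential in $n$.
For complementarity constraints, B-stationary points can be computed by means
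of combinatorial subproblems \cite{NL}.

As to cost, the standard target is a point whose Goldstein
$\delta$-subdifferential \cite{Gold} contains a vector of norm at most $\eps$.
Randomized methods find one with $\widetilde O(\delta^{-1}\eps^{-3})$
gradients \cite{ZLJSJ,DDLPY} or $O(n\delta^{-1}\eps^{-3})$ function values
\cite{KS24}, whereas the deterministic complexity is exponential \cite{DY}.
Every C-stationary point passes this test. If one asks instead for a point near
which a single subgradient is small, then Kornowski and Shamir \cite{KS22} show
that randomized methods also need exponentially many queries.

This paper shows that there is a tractable range between these two notions.
The Goldstein test looks for one direction that descends everywhere in the
trust region. We let the descent curve depend on the point, and only require
that it be parallel to one of $M$ fixed subspaces of dimension $m$. Our main
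result, Theorem~\ref{thm:main}, shows that all such families of subspaces can
be ruled out at once, for every Lipschitz function, at a cost that is
polynomial for fixed $m$. For $m=1$, the dependence on $\delta$ and $\eps$ is
that of the Goldstein bounds above, up to logarithms. The price is a factor
$n^2$. We are not aware of an earlier polynomial bound for any level of this
hierarchy.

The neighborhood information is gathered by a Metropolis ball walk
\cite{Met,LS}, which we analyze by the path method for Poincar\'e inequalities
\cite{HS,JS,DS}. That a Markov chain can optimize locally long before it mixes
was shown by Zhang, Liang and Charikar \cite{ZLC} for functions close to
smooth ones, and in \cite{LMRRW} for discrete problems. What is new here is
the hierarchy, the Poincar\'e inequality of Proposition~\ref{prop:poincare},
which uses Lipschitz continuity only, and the resulting bounds. Our statement
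on accumulation points rests on the known sampling device of
\cite{SW,ABB,GH}.

Section~\ref{sec:alg} contains the measures, the algorithm, its analysis and a
lower bound. Section~\ref{sec:comp} derives approximate M-stationarity for
composite functions, and Section~\ref{sec:vi} treats the VI-constrained
problem of \cite{CDM}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and the spectral norm, $B_t(x)$ for
closed balls, $|B_t|$ for their volume, and $P_V$ for the orthogonal
projection onto a subspace $V$. The Clarke and Mordukhovich subdifferentials
are $\partial f$ and $\partial_{\mathrm M}f$, and
$\partial_\delta f(x):=\conv\bigcup_{z\in B_\delta(x)}\partial f(z)$. The
slope of $f$ along $V$ is
\[
 |\nabla_Vf|(z):=\limsup_{V\ni v\to0}\frac{\max\{f(z)-f(z+v),0\}}{\|v\|},
\]
with the value $0$ for $V=\{0\}$, and $|\nabla f|:=|\nabla_{\R^n}f|$. The
symbol $\widetilde O$ hides a constant and a power of a logarithm of the
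parameters, both depending on $m$ only.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Randomized Trust-Region Algorithm}\label{sec:alg}

We want to minimize a function $f$ over $\R^n$ under the following standing
hypothesis.

\begin{assumption}[Objective]\label{assu:f}
The function $f:\R^n\to\R$ is locally Lipschitz, and its values can be
computed.
\end{assumption}

\begin{definition}[Stationarity measures]\label{def:psi}
Let $V\subseteq\R^n$ be a subspace, $z\in\R^n$ and $\ell>0$. A curve
$\gamma:[0,\ell]\to z+V$ is \emph{admissible} if it is $1$-Lipschitz,
$\gamma(0)=z$, and $f(\gamma(t))\le f(z)$ for all $t$. The \emph{mean slope}
is
\[
 \sigma_V(z,\ell):=\sup\Big\{\frac{f(z)-f(\gamma(\ell))}{\ell}:
 \gamma\text{ admissible}\Big\}\ge0 .
\]
For integers $1\le m\le n$ and $M\ge1$, the \emph{stationarity measure of
level} $(m,M)$ is
\[
 \psi_{m,M}(x,\Delta,\ell):=\sup_{\VV}\ \inf_{z\in B_\Delta(x)}\
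 \max_{V\in\VV}\ \sigma_V(z,\ell),
\]
where $\VV$ runs through all nonempty families of at most $M$ subspaces of
dimension at most $m$.
\end{definition}

If this measure is small then, however $\VV$ is chosen, the trust region
contains a point that is almost locally optimal along all members of $\VV$
simultaneously. The measure is nondecreasing in $m$ and $M$. It is related to
the usual concepts as follows.

\begin{lemma}\label{lem:relations}
Let $0<\ell<\Delta$ and $\psi_{m,M}(x,\Delta,\ell)<\eps$.
\begin{enumerate}
\item[(i)] We have $\dist(0,\partial_{2\Delta}f(x))<\eps$.
\item[(ii)] For every subspace $V$ with $\dim V\le m$ there is
$z\in B_{\Delta+\ell}(x)$ with $|\nabla_Vf|(z)\le\eps$. If $m=n$, there is
$z\in B_{\Delta+\ell}(x)$ with $\dist(0,\partial_{\mathrm M}f(z))\le\eps$.
\item[(iii)] If $f$ has a $\rho$-Lipschitz Hessian on $B_{2\Delta}(x)$, then
all eigenvalues of $\nabla^2f(x)$ are at least $-2\eps/\ell-2\rho\Delta$.
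\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that the shortest element $g$ of $\partial_{2\Delta}f(x)$ is not
zero. Lebourg's mean value theorem gives $f(z-tg/\|g\|)\le f(z)-t\|g\|$ for
$z\in B_\Delta(x)$ and $0\le t\le\ell$. Hence
$\|g\|\le\psi_{1,1}(x,\Delta,\ell)$.

(ii) Choose $z_0\in B_\Delta(x)$ with $\sigma_V(z_0,\ell)<\eps$, and suppose
that $|\nabla_Vf|>\eps$ on $B_\ell(z_0)$. For an integer $j\ge1$ and
$i=0,\dots,j-1$, let $z_{i+1}$ minimize $f+\eps\|\cdot-z_i\|$ over
$(z_i+V)\cap B_{\ell/j}(z_i)$. A minimizer in the relative interior would have
slope at most $\eps$ along $V$. So $\|z_{i+1}-z_i\|=\ell/j$ and
$f(z_{i+1})\le f(z_i)-\eps\ell/j$. By the Arzel\`a--Ascoli theorem, the
polygons through these points converge, along a subsequence $j\to\infty$, to a
$1$-Lipschitz curve with $f(\gamma(t))\le f(z_0)-\eps t$. This contradicts the
choice of $z_0$. The second assertion follows from
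\begin{equation}\label{eq:slope}
 \dist(0,\partial_{\mathrm M}f(z))\le|\nabla f|(z).
\end{equation}
To see \eqref{eq:slope}, note that $z$ is a local minimizer of
$f+t\|\cdot-z\|$ for every $t>|\nabla f|(z)$, and use the sum rule
\cite[Exercise~10.10]{RW}.

(iii) Let $v$ be a unit eigenvector with eigenvalue $-\mu-2\rho\Delta$, where
$\mu>0$. For $z\in B_\Delta(x)$, choose the sign of $v$ so that
$\dual{\nabla f(z)}{v}\le0$. Then $f(z+tv)\le f(z)-\mu t^2/2$ for
$0\le t\le\ell$, and so $\mu\ell/2\le\psi_{1,1}(x,\Delta,\ell)<\eps$.
\end{proof}

\begin{remark}\label{rem:ridge}
The quantity $\dist(0,\partial_\Delta f(x))$ is the stationarity measure that
belongs to the neighborhood model of \cite[Section~2.2]{CDM}. The lowest level
of our hierarchy is strictly stronger. For a unit vector $w$, let
\[
 f(z)=\|z-\dual wz w\|-\tfrac12|\dual wz| .
\]
This function is even, so the origin is C-stationary. A uniformly random
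direction descends from the origin with probability at most $5^{-(n-1)/2}$,
see \eqref{eq:cap}. However, the choice $\VV=\{\R w\}$ shows that
$\psi_{1,1}\ge1/2$ everywhere.
\end{remark}

We now fix a level $(m,M)$ and a number $L>0$, which serves as an estimate of
the Lipschitz constant. Given a radius $\Delta>0$ and a tolerance
$0<\eps\le L$, let $r$ be the smallest positive integer such that
\begin{equation}\label{eq:r}
 r\ge\frac L\eps\,\ln K,\qquad\text{where } K:=nM(4000\,r)^{m+1},
\end{equation}
and set
\begin{equation}\label{eq:par}
 b:=\big\lceil6\ln\big(K(32r)^n\big)\big\rceil,\quad N:=Kb,\quad
 \ell:=\frac\Delta b,\quad s:=\frac\ell r,\quad\lambda:=\frac Lr,\quad
 T:=\lambda\ell=Ls .
\end{equation}
Note that $b\ge\max\{120,2n\}$ and $\lambda\Delta/T=b$. For fixed $m$,
\begin{equation}\label{eq:sizes}
 r=\widetilde O(L/\eps),\qquad b=\widetilde O(n),\qquad
 N=\widetilde O\big(n^2M(L/\eps)^{m+1}\big).
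\end{equation}
The following procedure takes the place of the modified trust-region
subproblem of \cite{CDM}.

\begin{algorithm}[Walk around $x$ with radius $\Delta$ and tolerance $\eps$]
\label{alg:walk}
Put
\[
 F(z):=f(z)-f(x)+\lambda\|z-x\|,\qquad
 \Omega:=\{z\in B_\Delta(x):f(z)>f(x)-\lambda\Delta/2\}.
\]
\begin{enumerate}
\item Draw $X_0$ uniformly from $B_{\Delta/(16r)}(x)$ and set $t=0$.
\item If $X_t\notin\Omega$ or $t=N$, return $X_t$.
\item Draw $Y$ uniformly from $B_s(X_t)$. Set $X_{t+1}:=Y$ with probability
$\frac12\min\{1,e^{(F(X_t)-F(Y))/T}\}$, and $X_{t+1}:=X_t$ otherwise. Increase
$t$ by one and go to step~2.
\end{enumerate}
The walk \emph{succeeds} if the returned point has a value of at most
$f(x)-\lambda\Delta/2$.
\end{algorithm}

\begin{algorithm}[Randomized trust-region method]\label{alg:tr}
Choose $x_0\in\R^n$, $\Delta_0>0$, $0<\eps_0\le L$ and $0<p<1$. For
$k=0,1,2,\dots$, let $\ell_k$ and $\lambda_k$ be given by \eqref{eq:par} for
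$(\Delta_k,\eps_k)$, and proceed as follows.
\begin{enumerate}
\item Evaluate $f$ at two trial points: a point $x_k+d_k$ with an arbitrary
step $d_k$, and a point $\tilde x_k$ drawn uniformly from $B_{\Delta_0}(x_k)$.
\item If neither value is at most $f(x_k)-\lambda_k\Delta_k/2$, run
$\lceil\log_2((k+1)(k+2)/p)\rceil$ independent walks around $x_k$ with radius
$\Delta_k$ and tolerance $\eps_k$. The returned points are further trial
points.
\item Let $x_{k+1}$ be a point of least value among $x_k$ and the trial
points.
\item Set
\[
 (\Delta_{k+1},\eps_{k+1}):=
 \begin{cases}
 (\Delta_k,\eps_k)&\text{if }f(x_{k+1})\le f(x_k)-\lambda_k\Delta_k/2
 \quad\text{(successful step)},\\
 \frac12(\Delta_k,\eps_k)&\text{otherwise}\quad\text{(null step)}.
 \end{cases}
\]
\end{enumerate}
\end{algorithm}

\begin{remark}[Relation to the method of \cite{CDM}]
From \cite{CDM} we keep the principle that a cheap step is tried first, and
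that neighborhood information is collected only when it fails. The step $d_k$
may come from a classical trust-region subproblem with any matrix $H_k$,
bounded or not, and $d_k=0$ is allowed. The algorithm never selects a
subspace. The level $(m,M)$ enters only through the numbers in \eqref{eq:r}
and \eqref{eq:par}.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Convergence and Complexity}

We first study a single walk. Up to Proposition~\ref{prop:escape}, we fix $x$,
$\Delta$ and $\eps$, and suppose that $f$ is $L$-Lipschitz on
$B_{2\Delta}(x)$. Composing $f$ with the projection onto this ball changes
neither Algorithm~\ref{alg:walk} nor $\psi_{m,M}(x,\Delta,\ell)$. So we may
assume that $f$ is $L$-Lipschitz on $\R^n$. Then $F$ is $2L$-Lipschitz, and the
weight $\pi:=e^{-F/T}$ satisfies
\begin{equation}\label{eq:harnack}
 \pi(z)\le e^{2\|y-z\|/s}\,\pi(y)\qquad\forall\,y,z\in\R^n .
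\end{equation}
Let $\dual\cdot\cdot_\pi$ and $\|\cdot\|_\pi$ be the scalar product and the
norm of $L^2(\pi):=L^2(\R^n,\pi\,dz)$. Let $P$ be the transition operator of
step~3 of Algorithm~\ref{alg:walk}, without stopping. The chain is reversible
with respect to the measure $\pi\,dz$, which need not be finite. Hence this
measure is invariant, and $P$ is a self-adjoint contraction on $L^2(\pi)$.
Because of the factor $\frac12$, the operator $P$ is the mean of the identity
and another such contraction, so it is positive semidefinite. Its Dirichlet
form is
\[
 \EE(\varphi):=\dual{\varphi}{\varphi-P\varphi}_\pi
 =\frac1{4|B_s|}\iint_{\|y-z\|\le s}(\varphi(y)-\varphi(z))^2
 \min\{\pi(y),\pi(z)\}\,dy\,dz .
\]
This form controls translations in every direction, which is the reason why
the subspaces need not be known.

\begin{lemma}\label{lem:shift}
For all $\varphi\in L^2(\pi)$ and all $w\in\R^n$ with $\|w\|\le\sqrt m\,s$,
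\[
 D_w(\varphi):=\int(\varphi(z+w)-\varphi(z))^2\,\pi(z)\,dz
 \le288\,mn\,e^{2+2\sqrt m}\,\EE(\varphi).
\]
\end{lemma}

\begin{proof}
First let $\|w\|\le s/(2\sqrt n)$. The volumes $\omega_n$ of the unit balls
satisfy
\[
 \frac{\omega_n}{\omega_{n-1}}=\int_{-1}^1(1-t^2)^{(n-1)/2}\,dt
 \ge\frac2{\sqrt{en}}\ge\frac1{\sqrt n},
\]
as one sees by integrating over $|t|\le1/\sqrt n$ only. The set
$B_s(z)\setminus B_s(z+w)$ therefore has volume at most
$\|w\|\,\omega_{n-1}s^{n-1}\le|B_s|/2$. Averaging over
$y\in B_s(z)\cap B_s(z+w)$, we get
\[
 (\varphi(z+w)-\varphi(z))^2\le\frac4{|B_s|}\int_{B_s(z)\cap B_s(z+w)}
 \big[(\varphi(z)-\varphi(y))^2+(\varphi(z+w)-\varphi(y))^2\big]\,dy .
\]
For these $y$, \eqref{eq:harnack} gives
$\pi(z)\le e^2\min\{\pi(z),\pi(z+w),\pi(y)\}$. Multiplying by $\pi(z)$ and
integrating yields $D_w(\varphi)\le32e^2\EE(\varphi)$.

In the general case, split $w$ into $j:=\lceil2\sqrt{mn}\rceil\le3\sqrt{mn}$
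equal parts. The Cauchy--Schwarz inequality and \eqref{eq:harnack} give
$D_w(\varphi)\le j^2e^{2\sqrt m}D_{w/j}(\varphi)$, and the first case applies
to $w/j$.
\end{proof}

The next estimate is the core of the analysis. Along an admissible curve with
mean slope $\eps$, the weight grows by a factor of about $K$. After rounding
to a lattice, the curves have far fewer than $K$ possible displacements, no
matter how they depend on their starting points.

\begin{proposition}\label{prop:poincare}
If $\psi_{m,M}(x,\Delta,\ell)>\eps$, then every $\varphi\in L^2(\pi)$ that
vanishes outside $B_\Delta(x)$ satisfies
\[
 \|\varphi\|_\pi^2\le K\,\EE(\varphi).
\]
\end{proposition}

\begin{proof}
Choose a family $\VV$ with $\max_{V\in\VV}\sigma_V(z,\ell)>\eps$ for all
$z\in B_\Delta(x)$. After enlarging its members, we may assume that they have
dimension $m$. Fix an orthonormal basis of each $V\in\VV$. Let $Z_V$ and $W_V$
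be the sets of vectors in $V$ whose coordinates lie in $s\{-r,\dots,r\}$ and in
$s\{-1,0,1\}$, respectively. They have at most $(3r)^m$ and $3^m$ elements.

Let $z\in B_\Delta(x)$. There are $V\in\VV$ and an admissible curve $\gamma$ in
$z+V$ with $f(\gamma(\ell))\le f(z)-\eps\ell$. Along $\gamma$, the term
$\lambda\|\cdot-x\|$ changes by at most $\lambda\ell=T$. Moreover,
$\eps\ell/T=\eps r/L\ge\ln K$ by \eqref{eq:r}. Hence
\[
 \pi(z)\le e\,\pi(\gamma(t))\quad\forall\,t\in[0,\ell],\qquad
 \pi(z)\le\frac eK\,\pi(\gamma(\ell)).
\]
For $i=0,\dots,r$, round the coordinates of $\gamma(is)-z$ down to multiples of
$s$, and call the result $v_i$. Since $\gamma$ is $1$-Lipschitz and $rs=\ell$,
\[
 v_0=0,\qquad v_i\in Z_V,\qquad v_{i+1}-v_i\in W_V,\qquad
 \|z+v_i-\gamma(is)\|\le\sqrt m\,s .
\]
With $c:=e^{1+2\sqrt m}$, we infer from \eqref{eq:harnack} that
\begin{equation}\label{eq:weights}
 \pi(z)\le c\,\pi(z+v_i)\quad(i=0,\dots,r),\qquad
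 \pi(z)\le\frac cK\,\pi(z+v_r).
\end{equation}
Erasing loops from $v_0,\dots,v_r$ leaves pairwise distinct points
$v_0'=0,\dots,v_j'=v_r$ with $j\le r$ and $v'_{i+1}-v'_i\in W_V$. By the
Cauchy--Schwarz inequality,
\[
 \varphi(z)^2\le2\varphi(z+v_r)^2
 +2r\sum_{i<j}\big(\varphi(z+v'_{i+1})-\varphi(z+v'_i)\big)^2 .
\]
We multiply by $\pi(z)$, use \eqref{eq:weights}, and add nonnegative terms.
Since the $v_i'$ are distinct, this gives
\[
 \pi(z)\varphi(z)^2\le2c\sum_{V\in\VV}\sum_{v\in Z_V}\pi(z+v)
 \Big[\frac{\varphi(z+v)^2}K
 +r\sum_{w\in W_V}\big(\varphi(z+v+w)-\varphi(z+v)\big)^2\Big].
\]
The curve no longer appears in this inequality, so no measurable selection is
needed. The inequality is trivially true for $z\notin B_\Delta(x)$. We
integrate it over $\R^n$ and apply Lemma~\ref{lem:shift} to obtain
\[
 \|\varphi\|_\pi^2\le2cM(3r)^m\Big[\frac{\|\varphi\|_\pi^2}K
 +r\,3^m\cdot288\,mn\,e^{2+2\sqrt m}\,\EE(\varphi)\Big].
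\]
Since $c\le e^{3m}$, we have $2cM(3r)^m\le K/2$. The first term on the right
can thus be absorbed, and
\[
 \|\varphi\|_\pi^2\le1152\,e^{3+4\sqrt m}\,m\,9^m\;nMr^{m+1}\,\EE(\varphi).
\]
Finally, $4\sqrt m\le2+2m$ and $m\le2^{m-1}$ show that the numerical factor is
at most $576\,e^5(18e^2)^m\le86000\cdot134^m\le4000^{m+1}$.
\end{proof}

\begin{proposition}\label{prop:escape}
If $f$ is $L$-Lipschitz on $B_{2\Delta}(x)$ and
$\psi_{m,M}(x,\Delta,\ell)>\eps$, then Algorithm~\ref{alg:walk} succeeds with
probability at least $1/2$.
\end{proposition}

\begin{proof}
Consider the chain without stopping. If the walk fails, then either
$X_0,\dots,X_N$ all lie in $\Omega$, or one of $X_1,\dots,X_N$ lies in
\[
 E:=\{z\in B_{2\Delta}(x)\setminus B_\Delta(x):f(z)>f(x)-\lambda\Delta/2\}.
\]
Recall that $\lambda\Delta/T=b$. On $B_{\Delta/(16r)}(x)$ we have
$F\le\lambda\Delta/8$. The density of $X_0$ is therefore at most $D\pi$, where
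$D:=e^{b/8}/|B_{\Delta/(16r)}|$. By invariance, the same bound holds for every
$X_t$. Furthermore, $\pi\le e^{-b/2}$ on $E$ and $\pi\le e^{b/2}$ on $\Omega$,
while $K(32r)^n\le e^{b/6}$ by \eqref{eq:par}. So the second event has
probability at most
\[
 ND\int_E\pi\,dz\le Kb\,(32r)^ne^{b/8-b/2}\le b\,e^{-5b/24}.
\]
For the first event, let $\chi$ be the indicator function of $\Omega$ and put
$P_\Omega\varphi:=\chi P(\chi\varphi)$. This operator is self-adjoint and
positive semidefinite. Proposition~\ref{prop:poincare} gives
\[
 \dual\varphi{P_\Omega\varphi}_\pi=\|\chi\varphi\|_\pi^2-\EE(\chi\varphi)
 \le(1-1/K)\|\varphi\|^2_\pi ,
\]
so its norm is at most $1-1/K$. Hence the first event has probability at most
\[
 D\,\dual\chi{P_\Omega^N\chi}_\pi\le D\,e^{-N/K}\int_\Omega\pi\,dz
 \le(16r)^ne^{b/8-b+b/2}\le e^{-5b/24}.
\]
Since $b\ge120$, the sum of the two bounds is less than $1/2$.
\end{proof}

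We can now prove the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{assu:f}, Algorithm~\ref{alg:tr} has the following
properties.
\begin{enumerate}
\item[(i)] Almost surely, every accumulation point $\bar x$ of $(x_k)$
minimizes $f$ over $B_{\Delta_0}(\bar x)$. In particular,
$0\in\partial_{\mathrm M}f(\bar x)\subseteq\partial f(\bar x)$.
\item[(ii)] Suppose that $f$ is $L$-Lipschitz on $B_{2\Delta_0}(x)$ whenever
$f(x)\le f(x_0)$. Then, outside an event of probability at most $p$,
\[
 \psi_{m,M}(x_k,\Delta_k,\ell_k)\le\eps_k\qquad\text{for every null step }k.
\]
\item[(iii)] Suppose that $D_f:=f(x_0)-\inf f$ is finite. Let
$(\delta,\eps)=2^{-j}(\Delta_0,\eps_0)$ with an integer $j\ge0$, and let $r$
and $N$ belong to $\eps$. Then a null step with
$(\Delta_k,\eps_k)=(\delta,\eps)$ occurs among the first
$I:=j+1+\lfloor2rD_f/(L\delta)\rfloor$ iterations. Up to and including this
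step, the number of evaluations of $f$ is at most
\begin{equation}\label{eq:cost}
 1+I\Big(2+(N+1)\Big\lceil\log_2\frac{I(I+1)}p\Big\rceil\Big)
 =\widetilde O\Big(n^2M\Big(\frac L\eps\Big)^{m+1}
 \Big(1+\frac{D_f}{\delta\eps}\Big)\Big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) This is the usual argument for random search. Let $B$ be a ball with
rational center and positive rational radius. Whenever
$B\subseteq B_{\Delta_0}(x_k)$, the conditional probability of
$\tilde x_k\in B$ is a positive constant. By the conditional Borel--Cantelli
lemma, the following holds almost surely for all such balls: if
$B\subseteq B_{\Delta_0}(x_k)$ infinitely often, then $\tilde x_k\in B$ for
some $k$.

Let $\bar x$ be an accumulation point. The values $f(x_k)$ do not increase, so
$f(x_k)\ge f(\bar x)$ for all $k$. If $\bar x$ did not minimize $f$ over
$B_{\Delta_0}(\bar x)$, there would be a rational ball $B$ in the interior of
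$B_{\Delta_0}(\bar x)$ on which $f<f(\bar x)$. This ball lies in
$B_{\Delta_0}(x_k)$ infinitely often. Hence
$f(x_{k+1})\le f(\tilde x_k)<f(\bar x)$ for some $k$, a contradiction.

(ii) In a null step, all walks are run and all of them fail. Let $A_k$ be the
event that step $k$ is a null step although a single walk with the data
$(x_k,\Delta_k,\eps_k)$ succeeds with probability at least $1/2$. Conditioning
on these data shows that $A_k$ has probability at most $p/((k+1)(k+2))$. These
numbers sum to $p$. By Proposition~\ref{prop:escape}, the assertion holds
outside $\bigcup_kA_k$.

(iii) The numbers $r$ and $N$ do not decrease when the tolerance decreases.
Thus every successful step with $\Delta_k\ge\delta$ lowers $f$ by at least
$L\delta/(2r)$, and there are at most $2rD_f/(L\delta)$ such steps. The step in
question is the $(j+1)$-st null step, so it is among the first $I$ iterations.
Each walk up to then needs at most $N+1$ function values, which gives the left
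side of \eqref{eq:cost}. The right side follows from \eqref{eq:sizes} and
$j\le\log_2(L/\eps)$.
\end{proof}

\begin{remark}
Any prescribed pair $(\delta,\eps)$ with $\eps\le L$ is covered by taking
$(\Delta_0,\eps_0)=(\delta,\eps)$ and stopping at the first null step. For
$m=M=1$ and $\delta\eps\le D_f$, the cost is
$\widetilde O(n^2L^2D_f\,\delta^{-1}\eps^{-3})$. By Lemma~\ref{lem:relations}
and Remark~\ref{rem:ridge}, this level gives Goldstein stationarity and, for
small $\delta$ and $\eps/\ell$, also excludes smooth strict saddles and ridges
like the one in that remark. By Lemma~\ref{lem:relations}(i) and \cite{DY},
randomization cannot be avoided.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{An Example with a Hidden Descent Cone}

The growth of \eqref{eq:cost} in $m$ and $M$ is inherent in the problem, even
if subgradients are available. As in \cite{KS22}, we show this by hiding a
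narrow cone of descent. The proof is given in Appendix~\ref{sec:app}.

\begin{proposition}\label{prop:lower}
Let $2\le m\le d\le n$, $0<\ell\le\delta$ and $0<\eps\le L/16$. There is an
integer $M\le C_d(L/\eps)^{d-m}$, where $C_d$ depends only on $d$ and $M=1$ if
$d=m$, with the following property. Consider a randomized algorithm that makes
at most $Q$ queries, each returning $f(z)$ and the shortest element of
$\partial f(z)$. Suppose that, for every $L$-Lipschitz function with
$f(0)-\inf f\le16\,\delta\eps$, its output satisfies
$\psi_{m,M}(x,\delta,\ell)\le\eps$ with probability at least $1/2$. Then
\[
 Q\ge\frac34\Big(\frac L{8\eps}\Big)^{d-1}.
\]
\end{proposition}

For fixed $d$, this lower bound is at least a constant times
$M(L/\eps)^{m-1}$. On the same functions, \eqref{eq:cost} is
$\widetilde O(n^2M(L/\eps)^{m+1})$. The two bounds differ by the factor
$n^2(L/\eps)^2$ and by logarithms. We do not know how to close this gap.

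%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Composite Functions with Few Inner Components}\label{sec:comp}

For a general function, approximate M-stationarity is guaranteed only at the
level $m=n$. A low level suffices if the non-smoothness acts through few
quantities. Let
\begin{equation}\label{eq:comp}
 f=h\circ c,\qquad c:\R^n\to\R^m,\qquad h:\R^m\to\R,
\end{equation}
where $c$ has a $\rho$-Lipschitz Jacobian and $h$ is $L_h$-Lipschitz. We do not
assume that $h$ is convex, regular, piecewise smooth or directionally
differentiable. A smooth additive term counts as one more component of $c$.
Neither $h$ nor $c$ is available to the algorithm.

\begin{lemma}\label{lem:comp}
Let $f$ be as in \eqref{eq:comp}, $0<\ell<\Delta$ and
$\psi_{m,1}(x,\Delta,\ell)<\eps$. Then there is $z\in B_{2\Delta}(x)$ with
$\dist(0,\partial_{\mathrm M}f(z))\le\eps+2L_h\rho\Delta$.
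\end{lemma}

\begin{proof}
The space $V:=(\ker c'(x))^\perp$ has dimension at most $m$. By
Lemma~\ref{lem:relations}(ii), there is a point $z$ in the interior of
$B_{2\Delta}(x)$ with $|\nabla_Vf|(z)\le\eps$. For $y\in B_{2\Delta}(x)$ and
$w\in V^\perp$, we have $\|c'(y)w\|\le2\rho\Delta\|w\|$. Hence
\[
 |f(z+v)-f(z+P_Vv)|\le2L_h\rho\Delta\|v\|
\]
for all small $v\in\R^n$. It follows that
$|\nabla f|(z)\le\eps+2L_h\rho\Delta$, and \eqref{eq:slope} gives the claim.
\end{proof}

\begin{corollary}\label{cor:comp}
Let $f$ be as in \eqref{eq:comp} and satisfy the hypotheses of
Theorem~\ref{thm:main}(ii) and (iii). Run Algorithm~\ref{alg:tr} at level
$(m,1)$ with $(\Delta_0,\eps_0)=(\delta,\eps)$ until the first null step $k$.
This takes
\[
 \widetilde O\big(n^2(L/\eps)^{m+1}(1+D_f/(\delta\eps))\big)
\]
function values. With probability at least $1-p$, there is
$z\in B_{2\delta}(x_k)$ with
$\dist(0,\partial_{\mathrm M}f(z))\le2\eps+2L_h\rho\delta$.
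\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main} with Lemma~\ref{lem:comp}, applied with
$2\eps$.
\end{proof}

The task that is exponentially hard in $n$ by \cite{KS22} is thus exponential
only in the number of inner components.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problems Governed by Variational Inequalities of the Second Kind}
\label{sec:vi}

We turn to the problem of \cite[Section~4]{CDM}. Let $n\ge2$, let
$A\in\R^{n\times n}$ be symmetric and positive definite, and let
$J:\R^n\times\R^n\to\R$ have a locally Lipschitz gradient. The objective is
$f(u):=J(S(u),u)$, where $y=S(u)$ solves
\begin{equation}\label{eq:vi}
 \dual{Ay}{v-y}+\|v\|_1-\|y\|_1\ge\dual u{v-y}\qquad\forall\,v\in\R^n .
\end{equation}
The map $S$ is well defined and Lipschitz, and $y=S(u)$ holds if and only if
there is $q\in\R^n$ with
\begin{equation}\label{eq:compl}
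 u=Ay+q,\qquad(y_i,q_i)\in\Gamma:=\{(\alpha,\beta)\in\R^2:
 |\beta|\le1,\ \alpha\beta=|\alpha|\}\quad\forall\,i,
\end{equation}
see \cite{DM,CDM}. The set $\Gamma$ consists of two rays and a segment of
length $2$, joined at the corners $(0,\pm1)$. An index $i$ is biactive if
$(y_i,q_i)$ is a corner. All $n$ indices may be biactive, so
Section~\ref{sec:comp} does not give a polynomial bound. Here the second
parameter $M$ is useful.

Put $\xi(u):=\nabla_yJ(S(u),u)+A\nabla_uJ(S(u),u)$ and
$\zeta(u):=\nabla_uJ(S(u),u)$. These are the partial gradients of
$(y,q)\mapsto J(y,Ay+q)$.

\begin{definition}\label{def:strong}
A control $u$ is \emph{strongly stationary with residual} $\omega\ge0$ if, for
all $i$,
\[
 |\xi_i|\le\omega\ \text{ if }y_i\ne0,\qquad
 |\zeta_i|\le\omega\ \text{ if }|q_i|<1,\qquad
 q_i\xi_i\ge-\omega\ \text{ and }\ q_i\zeta_i\le\omega\
 \text{ if $i$ is biactive}.
\]
\end{definition}

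For $\omega=0$ this is strong stationarity, cf.\ \cite{DM}. With
$G_i:=(\xi_i,\zeta_i)$, the definition says that
$\dual{G_i(u)}\tau\ge-\omega$ for both unit tangents $\tau$ of $\Gamma$ that
issue from $(y_i,q_i)$. We set $\kappa:=\max\{1,\|A\|\}$.

\begin{lemma}\label{lem:vi}
Let $(1+\sqrt n)\ell\le\Delta\le1$, and let every $G_i$ be $\rho$-Lipschitz on
$B_{2\Delta}(u)$. If $\psi_{2,n}(u,\Delta,\ell)<\eps$, then $B_{2\Delta}(u)$
contains a control that is strongly stationary with residual
$2\kappa\eps+\rho\Delta$.
\end{lemma}

\begin{proof}
Let $V_i:=\spn\{\mathrm e_i,A\mathrm e_i\}$ with the unit vectors
$\mathrm e_1,\dots,\mathrm e_n$. There is a single control $z\in B_\Delta(u)$
with $\sigma_{V_i}(z,\ell)<\eps$ for all $i$. Let $(y,q)$ belong to $z$. If we
move $(y_i,q_i)$ along $\Gamma$ with unit velocity $\tau$ and keep the other
pairs fixed, then by \eqref{eq:compl} the control moves in $z+V_i$ with speed at
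most $\kappa$, and $f$ changes at the rate $\dual{G_i}\tau$. Put
$t:=\ell/(2\kappa)\le1$ and $\omega:=2\kappa\eps+\rho\ell$. On arcs of length
at most $2t$, the vector $G_i$ differs from $G_i(z)$ by at most $\rho\ell$. We
claim the following.

\smallskip\noindent
$(*)$ \emph{Suppose that an arc of length at most $t$, which starts at
$(y_i,q_i)$ and on which $f$ does not increase, is followed by a straight arc
of length $t$ with direction $\tau$. Then $\dual{G_i(z)}\tau\ge-\omega$. The
first arc may be trivial.}

\smallskip\noindent
Indeed, otherwise $f$ falls on the second arc at a rate above $2\kappa\eps$.
The two arcs then give an admissible curve with a decrease of more than
$2\kappa\eps t=\eps\ell$, which contradicts the choice of $z$.

Let $t_i$ be the distance along $\Gamma$ from $(y_i,q_i)$ to the nearest
corner. If $t_i=0$ or $t_i\ge t$, then $(*)$ applies to both tangents at
$(y_i,q_i)$. Now let $0<t_i<t$, and let $\tau$ point away from that corner. By
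$(*)$, we have $\dual{G_i(z)}\tau\ge-\omega$. If
$\dual{G_i(z)}\tau\le\rho\ell$, then the same bound holds for $-\tau$.
Otherwise $f$ decreases on the way to the corner, and $(*)$ gives the bound for
the second tangent at the corner. In this last case, and only in this case, we
replace $(y_i,q_i)$ by the corner.

After doing so for all $i$, we obtain pairs in $\Gamma$ at which both tangents
satisfy $\dual{G_i(z)}\tau\ge-\omega$. The corresponding control $\bar u$
obeys $\|\bar u-z\|\le(\|A\|+1)\sqrt n\,t\le\sqrt n\,\ell$. Thus
$\bar u\in B_{2\Delta}(u)$, and $\bar u$ is strongly stationary with residual
$\omega+\rho\sqrt n\,\ell\le2\kappa\eps+\rho\Delta$.
\end{proof}

\begin{theorem}\label{thm:vi}
Let $0<\delta\le1$, and let the level set $\{f\le f(u_0)\}$ be bounded. Let $L$
and $\rho$ be Lipschitz constants of $f$ and of the $G_i$ on its closed
$2\delta$-neighborhood, and let $0<\eps\le L$. Apply Algorithm~\ref{alg:tr} at
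level $(2,n)$ with starting point $u_0$ and $(\Delta_0,\eps_0)=(\delta,\eps)$.
\begin{enumerate}
\item[(i)] Almost surely, all accumulation points are local minimizers and
strongly stationary.
\item[(ii)] The first null step $k$ is completed after
$\widetilde O\big(n^3(L/\eps)^3(1+D_f/(\delta\eps))\big)$ solutions of
\eqref{eq:vi}. With probability at least $1-p$, the ball $B_{2\delta}(u_k)$
contains a control that is strongly stationary with residual
$4\kappa\eps+\rho\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
The motions along $\Gamma$ used in the last proof show that local minimizers
are strongly stationary. So (i) follows from Theorem~\ref{thm:main}(i). Since
$b\ge2n$, we have $(1+\sqrt n)\ell_k\le\delta$. Part (ii) thus follows from
Theorem~\ref{thm:main}(ii) and (iii) and from Lemma~\ref{lem:vi}, applied with
$2\eps$.
\end{proof}

\begin{remark}
One evaluation of the model in \cite{CDM} may take $2^n$ adjoint solves, and
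the resulting method is only guaranteed to reach C-stationary points. Methods
designed around \eqref{eq:compl} can of course use the planes $V_i$ directly.
Theorem~\ref{thm:vi} shows that a general method benefits from them without
knowing $A$. Note also that Definition~\ref{def:strong} uses the exact index
sets. Strong stationarity of the limits comes from (i), and not from passing to
the limit in (ii).
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}

Replacing the neighborhood model of a non-smooth trust-region method by a
Metropolis walk removes the hypotheses on the model and on the Hessian
approximations. It also yields polynomial bounds for a hierarchy of
stationarity conditions that are stronger than Goldstein's, on the whole class
of Lipschitz functions. Low levels of the hierarchy already give approximate
M-stationarity for composite functions and approximate strong stationarity for
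the control of VIs of the second kind.

The results are theoretical. The constants in \eqref{eq:r} are far too large
for direct use, and we have made no numerical tests. It remains open whether
subgradients can reduce the factor $n^2$, and what the exact exponent of
$L/\eps$ is.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Proof of Proposition~\ref{prop:lower}}\label{sec:app}

Our functions depend only on the first $d$ coordinates, and our subspaces lie
in $\R^d\times\{0\}$. So we may assume that $n=d$. For a unit vector $w$, put
$a:=8\delta w$ and
\[
 g_w(z):=\min_{0\le t\le8\delta}\big(L\|z-tw\|-2\eps t\big),\qquad
 f_w(z):=\min\{2\eps\|z\|,\,g_w(z)\}.
\]
Both functions are $L$-Lipschitz, and $g_w$ is convex. The triangle inequality
gives $g_w(z)\ge-16\delta\eps+2\eps\|z-a\|$, with equality at $a$. In
particular, $f_w(0)-\inf f_w=16\delta\eps$.

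\emph{Descent curves.} Let $\|z-a\|\ge\ell$. If $f_w(z)=g_w(z)$, we move
straight towards $a$ and use the convexity of $g_w$. Otherwise we move straight
to the origin and from there towards $a$. In both cases we obtain a
$1$-Lipschitz curve in $\spn\{z,w\}$ with
$f_w(\gamma(t))\le f_w(z)-2\eps t$ for $0\le t\le\ell$.

Choose a subspace $W\ni w$ of dimension $m-1$, and put $\alpha:=\eps/(2L)$. The
unit sphere of $W^\perp$ has dimension $d-m$. It contains a set $U$ of
$M\le C_d(L/\eps)^{d-m}$ points such that $U\cup(-U)$ is an $\alpha$-net. Here
$M$ does not depend on $w$, and $M=1$ if $d=m$. Let
$\VV:=\{W+\R u:u\in U\}$. For each $z$ as above there is $V\in\VV$ with
$\dist(v,V)\le\alpha\|v\|$ for all $v\in\spn\{z,w\}$. The $1$-Lipschitz curve
$\tilde\gamma:=z+P_V(\gamma-z)$ then satisfies
\[
 f_w(\tilde\gamma(t))\le f_w(z)-2\eps t+L\alpha t=f_w(z)-\tfrac32\eps t .
\]
Consequently, for $f=f_w$,
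\begin{equation}\label{eq:near}
 \psi_{m,M}(x,\delta,\ell)\le\eps\quad\Longrightarrow\quad
 \|x-8\delta w\|\le\delta+\ell\le2\delta .
\end{equation}

\emph{Information.} If $g_w(z)\le2\eps\|z\|$, then for some $t\ge0$,
\[
 L\|z-tw\|\le2\eps(\|z\|+t)\le4\eps\|z\|+2\eps\|z-tw\| .
\]
Hence $z$ lies in the closed cone
$C_w:=\{z:\dist(z,\R_+w)\le\theta\|z\|\}$, where $\theta:=8\eps/L\le1/2$.
Outside $C_w$, the function $f_w$ agrees locally with $f_0:=2\eps\|\cdot\|$. At
the origin, both functions have the value $0$. Both also have the shortest
subgradient $0$ there, because the complement of $C_w$ contains two opposite
open rays.

Now let $w$ be uniformly distributed on the unit sphere. For $z\ne0$ and
$0<\vartheta<1$,
\begin{equation}\label{eq:cap}
 \operatorname{Prob}\big(\angle(w,z)\le\arcsin\vartheta\big)
 \le\tfrac12\,\vartheta^{d-1},
\end{equation}
since the area of this cap is at most that of a hemisphere of radius
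$\vartheta$. Fix the random bits of the algorithm and run it on $f_0$. This
produces at most $Q$ query points and an output $x$, all independent of $w$.
The run on $f_w$ is the same unless a nonzero query point lies in $C_w$. By
\eqref{eq:cap}, this has probability at most $Q\theta^{d-1}/2$. Moreover,
$\|x-8\delta w\|\le2\delta$ forces $x\ne0$ and $\angle(w,x)\le\arcsin\frac14$,
which has probability at most $1/8$. Averaging over the random bits and using
\eqref{eq:near}, we find $\frac12\le\frac12Q\theta^{d-1}+\frac18$. This is the
assertion. \qed

\end{document}
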